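# Is Positive Definiteness Enough for Learning Control?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hamilton–Jacobi–Bellman (HJB) equation has many destabilizing solutions, and positive-definite value networks have been proposed to exclude them. We ask what such a network guarantees when its activation is ReLU and its temporal-difference (TD) error is small at every state. For linear-quadratic problems in dimension at least two, the worst closed-loop growth rate at any positive error tolerance is **the same as for untrained networks**. For underactuated systems this rate is infinite, and it is already infinite for two layers of linear width, arbitrarily close to an exact optimum. For nonlinear systems and networks with biases, **any continuous feedback** that does not saturate the inputs can be imitated away from equilibria by the greedy policy of a network with uniformly small TD and value errors. Finally, a bound on the jumps of the policy restores stability, and we find the sharp constant.

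## 1 Introduction

Value-based methods fit a function to the Bellman equation and act greedily with respect to it. You, Molu and Abraham (2025) showed that this can fail even for the linear-quadratic regulator (LQR), where exponentially many solutions are destabilizing. Their remedy is the architecture

$$V_\theta(x)=|h(x)|^2+\epsilon|x|^2,\qquad h(x)=\sigma(\theta_N\cdots\sigma(\theta_1x)),\tag{1}$$

where $\sigma(0)=0$, with ReLU and tanh as examples. A smooth positive-definite solution is a Lyapunov function for its greedy policy.

*Two gaps separate this argument from a trained network.*

**Inexactness:** Training leaves a residual. For smooth networks, a uniformly small relative residual still certifies stability and near-optimality (Liu, 2026).

**Nonsmoothness:** A ReLU network has kinks. For LQR this alone is also harmless, since the only exact solution of the form (1) is the value function (Theorem 3).

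We show that the two gaps together remove the guarantee. Reflecting the optimal control about another feedback can leave the TD error unchanged. A network can switch between the optimal and reflected controls across a kink, and the state then slides along the kink under the other feedback.

Our contributions are:

1. Two-layer networks, arbitrarily close to an exact optimum, with uniformly small TD error and any prescribed divergence rate (Theorem 2).
2. The exact worst growth rate of the architecture at every positive tolerance (Theorem 3).
3. A nonlinear theorem showing that the learned value and the closed-loop behavior can be prescribed independently (Theorem 4).
4. A sharp additional condition under which small TD error certifies stability (Theorem 6).

Section 2 fixes the setting and Section 3 gives the main results. Section 4 works out an example, Section 5 gives the remedy, and Section 6 discusses earlier work.

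## 2 Background

### 2.1 Problem Setting

We consider $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$, $u\in\mathcal U\subseteq\mathbb R^m$, and undiscounted running cost $q(x)+|u|^2$. The data are locally Lipschitz, $g$ has rank $m$ everywhere, $f(0)=0$, $q(0)=0$, and $q(x)\ge q_0|x|^2$ with $q_0>0$. We take $\mathcal U=\mathbb R^m$ except in Section 3.4. Let

$$H(x,p)=\min_{u\in\mathcal U}\big[q(x)+|u|^2+p^\top(f(x)+g(x)u)\big],$$

and let $\pi(x,p)$ be the minimizer. The HJB equation is $H(x,\nabla V)=0$. Without constraints, $\pi=-\frac12g^\top p$, and completing the square gives

$$H(x,p)=q+|k|^2+p^\top(f+gk)-|\pi(x,p)-k|^2\qquad\text{for every }k\in\mathbb R^m.\tag{2}$$

In the **LQR case**, $f=Ax$, $g=B$ and $q=x^\top Qx$, with $(A,B)$ controllable and $Q\succ0$. The value function is $V^*=x^\top Px$, where $P$ is the unique positive-definite solution of $A^\top P+PA-PBB^\top P+Q=0$. The matrix $A-BB^\top P$ is Hurwitz (Lancaster and Rodman, 1995). We assume $\epsilon>0$ is small enough that

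$$P\succ\epsilon I,\qquad Q+\epsilon(A+A^\top)-\epsilon^2BB^\top\succ0.\tag{3}$$

### 2.2 Networks and Their TD Error

From now on $\sigma(a)=\max(a,0)$, and a *network* is a function (1) of any size. A *network with biases* may have affine layers, subject to $h(0)=0$.

Both kinds are continuous and polynomial on each of finitely many closed, full-dimensional polyhedra, called cells. For any such function $V$, let $DV(x)$ be the set of gradients at $x$ of the polynomials whose cells contain $x$.

**Definition.** $V$ is *$\delta$-accurate on $\Omega$* if $|H(x,p)|\le\delta q(x)$ for all $x\in\Omega$ and all $p\in DV(x)$. When $\Omega$ is omitted, it is $\mathbb R^n$.

The training loss of You et al. averages $|H|/(q+|u|^2)$. A $\delta$-accurate network therefore has loss at most $\delta$ under every sampling distribution, whichever adjacent cell supplies the gradient at a kink.

### 2.3 Closed-Loop Trajectories

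A *trajectory* is an absolutely continuous curve satisfying, for almost every $t$,

$$\dot x=f(x)+g(x)u,\qquad u\in\operatorname{conv}\{\pi(x,p):p\in DV(x)\}.$$

These are the solutions of Filippov (1988). They exist locally from every state, and globally in the LQR case. Our conclusions hold for *all* trajectories from the stated initial states. An *Euler run* with step $\Delta$ is a sequence

$$x_{j+1}=x_j+\Delta\big(f(x_j)+g(x_j)\pi(x_j,p_j)\big),\qquad p_j\in DV(x_j).$$

For a continuous piecewise polynomial $V$ and any absolutely continuous curve, at almost every time

$$\tfrac{d}{dt}V(x(t))=p^\top\dot x(t)\qquad\text{for all }p\in DV(x(t)).\tag{4}$$

Indeed, along the curve, $V$ agrees with the polynomial of a cell at all times spent in that cell. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

## 3 On the Approximate Solutions of the HJB Equation

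We begin with LQR and then turn to nonlinear systems.

### 3.1 Reflecting the Optimal Control

Let $CB=I$, let $c_i^\top$ be the rows of $C$, and set

$$s=Cx,\qquad k(x)=-CAx,\qquad d(x)=-B^\top Px-k(x).$$

Then $\dot s=u-k(x)$. Thus $k$ holds $s$ constant, and the optimal control is $k+d$.

**Lemma 1.** *For $\chi\in\{0,1\}^m$, let $p_\chi(x)=2Px+4\sum_i\chi_id_i(x)c_i$. Then, for all $x$,*

$$\pi_i(x,p_\chi)-k_i(x)=(1-2\chi_i)d_i(x),\qquad H(x,p_\chi)=0.$$

*Proof.* The first identity follows from $CB=I$. It shows that the last term of (2) does not depend on $\chi$. Neither does $p_\chi^\top(Ax+Bk)$, because $C(Ax+Bk)=0$. Hence $H(x,p_\chi)=H(x,2Px)=0$. ∎

### 3.2 Behavior of the Closed Loop near an Exact Optimum

**Theorem 2.** *Consider an LQR problem with $m<n$, and let $\mu>0$. For the two-layer architecture of widths $2n+4m$ and $2n+2m$, there exist weights $\theta^*$ with $V_{\theta^*}=V^*$, a direction $\vartheta$, a nonempty open cone $\Gamma\subset\mathbb R^n$, and constants $\kappa_0,L>0$ with the following property. Whenever*

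$$0<\kappa\le\kappa_0,\qquad0\le\beta\le\kappa_0,\qquad|\theta-\theta^*-\kappa\vartheta|\le\beta\kappa,$$

*we have:*

*(a) $|V_\theta-V^*|\le L\kappa|x|^2$, and $V_\theta$ is $L(\kappa+\beta)$-accurate.*

*(b) Every trajectory starting in $\Gamma$ satisfies $|x(t)|\ge e^{\mu t}|x(0)|/L$.*

*(c) Every Euler run starting in $\Gamma$ with $\Delta\le\kappa/24$ satisfies $|x_j|\ge(1+\mu\Delta)^j|x_0|/L$.*

*Proof.* **Step 1: the sliding subspace.** Choose coordinates $x=(x',x'')$ in which $B=(0,I)^\top$. The blocks $(A_{11},A_{12})$ form a controllable pair by the Popov–Belevitch–Hautus test. Choose $F$ so that $A_{11}+A_{12}F$ has eigenvalues

$$\mu+1=\mu_1>\dots>\mu_{n-m}>0.$$

Put $Cx=x''-Fx'$, and let $z$ be the coordinates of $x'$ in an eigenbasis. For a constant matrix $J$,

$$\dot z=\operatorname{diag}(\mu_j)z+Js,\qquad\dot s=u-k(x).$$

Let $\bar x$ be the state with $z=e_1$ and $s=0$. Then $A\bar x+Bk(\bar x)=\mu_1\bar x$, so (2) gives

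$$|d(\bar x)|^2=q(\bar x)+|k(\bar x)|^2+2\mu_1V^*(\bar x)>0.$$

Replacing $(B,C)$ by $(BO,O^\top C)$ with $O$ orthogonal changes neither $H$ nor any closed loop, and replaces $d$ by $O^\top d$. After this and a rescaling of $z_1$, we may assume $d(\bar x)=(1,\dots,1)$.

**Step 2: the network.** By (3), there are $\eta>0$ and an invertible $M$ such that

$$|Mx|^2+\eta^2|d(x)|^2=V^*(x)-\epsilon|x|^2.$$

List the $2n+2m$ linear forms $\pm(Mx)_j$ and $\pm\eta d_i(x)$ as $a_\ell$. The first layer computes all $\sigma(a_\ell)$, together with $\sigma(b_i)$ and $\sigma(b_i')$, where $b_i=b_i'=s_i$. Unit $\ell$ of the second layer receives $\sigma(a_\ell)$. The two units belonging to $\pm\eta d_i$ also receive

$$\tfrac2\eta\big(\sigma(b_i)-\sigma(b_i')\big).$$

This defines $\theta^*$, and $V_{\theta^*}=V^*$. The displacement $\kappa\vartheta$ changes each $b_i'$ to $s_i-\kappa d_i$.

Take $\theta$ as in the statement, and mark its first-layer forms with tildes. Its second-layer inputs are $\sigma(a_\ell)+O(\kappa|x|)$, which gives the value bound. At a point where no first-layer form vanishes, set

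$$\chi_i=\mathbf 1[\tilde b_i>0]-\mathbf 1[\tilde b_i'>0].$$

We have $(\sigma^2)'=2\sigma$ and $\sigma(a_\ell)\mathbf 1[\tilde a_\ell>0]=\sigma(a_\ell)+O(\kappa|x|)$. The chain rule therefore gives

$$\nabla V_\theta=2Px+4\sum_i\chi_i|d_i|c_i+O(\kappa|x|).$$

Next, $\chi_i(\tilde b_i-\tilde b_i')\ge0$ and $|\tilde b_i-\tilde b_i'-\kappa d_i|\le2\beta\kappa|x|$. Hence $\chi_id_i\ge-2\beta|x|$, so $\chi_i|d_i|=|\chi_i|d_i+O(\beta|x|)$. Taking limits, every $p\in DV_\theta(x)$ has the form

$$p=p_{|\chi|}(x)+O\big((\kappa+\beta)|x|\big),\tag{5}$$

where $|\chi|=(|\chi_i|)_i$. Lemma 1 now proves (a). Moreover, where $d_i>0$,

$$\chi_i=0\ \text{ if }s_i<-\beta\kappa|x|,\qquad\chi_i=1\ \text{ if }\beta\kappa|x|<s_i<\kappa d_i-\beta\kappa|x|.\tag{6}$$

**Step 3: an invariant cone.** For $0<r\le1$, let

$$\mathcal N=\{z_1>0,\ \ |z_j|<2rz_1\ (j\ge2),\ \ |s_i|<2r^2z_1\ (i\le m)\}.$$

On $\mathcal N$ we have $|x|\le L_0z_1$ and $|\dot z_j-\mu_jz_j|\le L_0r^2z_1$ for all $j$, with $L_0$ independent of $r$. Fix $r$ so small that $z_1/2\le d_i\le2z_1$ on $\mathcal N$ and

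$$L_0r^2\le1,\qquad\mu_j+L_0r<\mu_1-L_0r^2\quad(j\ge2).\tag{7}$$

In particular, $\dot z_1\ge\mu z_1$ on $\mathcal N$. Take $\kappa_0\le\min(r^2,1/(8L_0))$ sufficiently small. By (5), (6) and Lemma 1, all closed-loop velocities on $\mathcal N$ satisfy

$$|\dot s_i|\le3z_1,\qquad\dot s_i>0\ \text{ if }s_i<-\tfrac{\kappa}8z_1,\qquad\dot s_i<0\ \text{ if }\tfrac\kappa8z_1<s_i<\tfrac{3\kappa}8z_1.\tag{8}$$

Consider the subcone

$$\Gamma_\kappa=\{z_1>0,\ \ |z_j|\le rz_1\ (j\ge2),\ \ -r^2z_1\le s_i\le\kappa z_1/4\}.$$

By (7) and (8), each of $\pm z_j-rz_1$, $-s_i-r^2z_1$ and $s_i-\kappa z_1/4$ strictly decreases near any point of $\Gamma_\kappa$ where it vanishes. So $\Gamma_\kappa$ is forward invariant, and $z_1(t)\ge e^{\mu t}z_1(0)$ there. This proves (b) for

$$\Gamma=\{z_1>0,\ \ |z_j|<rz_1\ (j\ge2),\ \ -r^2z_1<s_i<0\}.$$

An Euler step from $\Gamma_\kappa$ gives $z_1^+\ge(1+\Delta(\mu_1-L_0r^2))z_1$. For $j\ge2$ it gives $|z_j^+|\le(1+\Delta(\mu_j+L_0r))rz_1\le rz_1^+$. It moves $s_i$ by at most $\kappa z_1/8$, and toward zero if $|s_i|>\kappa z_1/8$. The step thus stays in $\Gamma_\kappa$, proving (c). ∎

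These weights are not exceptional. Fix $\delta>0$ and a small $\beta>0$. The theorem gives a ball of radius $\beta\kappa$ at distance $O(\kappa)$ from $\theta^*$. So weights that are both $\delta$-accurate and destabilizing fill **at least a fixed fraction of every sufficiently small ball** around this global minimizer of the loss.

### 3.3 The Worst Growth Rate

Let $\Lambda(\delta)$ be the supremum of all $\mu$ for which some $\delta$-accurate network has a nonempty open set of initial states whose trajectories all satisfy

$$\liminf_{t\to\infty}t^{-1}\log|x(t)|\ge\mu.$$

Write $\Lambda(\infty)$ for the same quantity with no accuracy requirement.

**Theorem 3.** *Consider an LQR problem with $n\ge2$. The only $0$-accurate network is $V^*$, so $\Lambda(0)<0$. For every $\delta>0$,*

$$\Lambda(\delta)=\Lambda(\infty)=\begin{cases}+\infty,&m<n,\\[2pt]\displaystyle\mu_\epsilon:=\max_{x\ne0}\frac{x^\top GAx-\epsilon|x|^2}{x^\top Gx},&m=n,\end{cases}$$

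*where $G=(BB^\top)^{-1}$ in the second case.*

*Proof.* On each cell, a network equals $x^\top(M^\top M+\epsilon I)x$ for some $M$. If its residual vanishes, this positive-definite matrix solves the Riccati equation and so equals $P$.

The case $m<n$ follows from Theorem 2. If $m=n$, homogeneity gives $x^\top p=2V(x)$ for all $p\in DV(x)$. Every network therefore satisfies

$$\tfrac12\tfrac d{dt}x^\top Gx=x^\top GAx-V(x)\le\mu_\epsilon x^\top Gx.\tag{9}$$

Hence $\Lambda(\infty)\le\mu_\epsilon$. Appendix A proves $\Lambda(\delta)\ge\mu_\epsilon$. ∎

Apart from the borderline case $\mu_\epsilon=0$, there are two possibilities. Either every network stabilizes, trained or not, or no positive error tolerance excludes divergence. The example $A=B=Q=I$ of You et al. has $\mu_\epsilon=1-\epsilon$, so it is of the second kind for small $\epsilon$.

### 3.4 The Nonlinear Case

A ReLU network (1) is homogeneous of degree two, so we allow biases for nonlinear problems. We also allow input limits: $\mathcal U$ is any product of closed intervals with $0$ in its interior.

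Let $\Omega$ be an open cube centered at the origin, and let $g^+=(g^\top g)^{-1}g^\top$. The possible equilibria are

$$\mathcal E=\{x\in\overline\Omega:f(x)\in\operatorname{ran}g(x)\}.$$

We assume that the holding control $-g^+f$ lies in $\operatorname{int}\mathcal U$ on $\mathcal E$. This is automatic without input limits.

Call a locally Lipschitz function $W$ an *admissible subsolution* if:

- $H(x,\nabla W)\ge0$ almost everywhere in a neighborhood of $\overline\Omega$;
- $W>\epsilon|x|^2$ on $\overline\Omega\setminus\{0\}$;
- near the origin, $W$ is a $C^2$ solution of the HJB equation with $W(0)=0$ and $\nabla^2W(0)\succ2\epsilon I$.

The main example is the value function, when it has this regularity and $\epsilon$ is small. It may have kinks away from the origin.

**Theorem 4.** *Let $W$ be an admissible subsolution and let $k:\overline\Omega\to\operatorname{int}\mathcal U$ be any continuous feedback. For every compact $K\subset\Omega\setminus\mathcal E$ and every $\delta>0$, there is a network with biases $V$ such that:*

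*(a) $V$ is $\delta$-accurate on $\Omega$, and $|V-W|\le\delta|x|^2$ there.*

*(b) For every $T$, every trajectory lying in $K$ during $[0,T]$ satisfies*

$$\int_0^T|u(t)-k(x(t))|\,dt\le\delta(1+T).$$

*Proof.* See Appendix A. ∎

No relation between $W$ and $k$ is assumed. The proof applies the reflection of Lemma 1 separately in each input channel, across a fine family of kinks.

**Corollary 5.** *Suppose also that $k$ is Lipschitz. Let $X_0$ be a compact set of states whose paths under $k$ stay in $\Omega\setminus\mathcal E$ during $[0,T]$. Then there is a network with biases satisfying (a) whose trajectories from $X_0$ all stay within $\delta$ of the corresponding paths on $[0,T]$.*

*Proof.* Let $K\subset\Omega\setminus\mathcal E$ be a compact neighborhood of these paths, and apply Theorem 4 with tolerance $\delta'\le\delta$. Grönwall's inequality bounds the deviation by $O(\delta')$ until exit from $K$. For small $\delta'$, this rules out exit and gives the claim. ∎

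In a mechanical system with at least two degrees of freedom, such as the cartpole or the drone, equilibria have zero velocity. Then $\mathcal E$ lies in a subspace of codimension at least two, and almost every path under a Lipschitz feedback avoids it.

**Remark.** The subsolution inequality is necessary. By (4), a $\delta$-accurate network satisfies $\dot V\ge-(1+\delta)q-|u|^2$ under every constant control $u$. Integrate, and pass to a uniform limit $W$ with $\delta\to0$. This gives $H(x,\nabla W)\ge0$ wherever $W$ is differentiable.

The set $\mathcal E$ cannot be ignored either. If $f=0$ and $\mathcal U=\mathbb R^m$, then $\dot V=-2|u|^2$ in closed loop, so no feedback that increases $W$ can be imitated.

## 4 A Failure from Every Initial State

Consider the double integrator $\dot x_1=x_2$, $\dot x_2=u$ with $Q=I$. Its value function is $V^*=\sqrt3x_1^2+2x_1x_2+\sqrt3x_2^2$. Fix $\lambda>0$ and take

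$$s=x_2-\lambda x_1,\qquad k=\lambda x_2,\qquad d=-x_1-(\sqrt3+\lambda)x_2.$$

Step 2 of Theorem 2, with $\beta=0$, gives an $O(\kappa)$-accurate network with 14 neurons:

$$V=V^*-\eta^2d^2+\sum_\pm\sigma\Big(\sigma(\pm\eta d)+\tfrac2\eta\big[\sigma(s)-\sigma(s-\kappa d)\big]\Big)^2.\tag{10}$$

**For small $\kappa>0$, every nonzero trajectory of (10) diverges exponentially.**

To see this, let $S=\{s(s-\kappa d)\le0\}$. This set consists of two opposite sectors of angle $O(\kappa)$ along the line $s=0$. By (5), the control is $k+d$ outside $S$ and $k-d$ in its interior, up to $O(\kappa|x|)$. Hence, up to $O(\kappa|x|^2)$,

$$x_1\dot x_2-x_2\dot x_1=\begin{cases}-(x_1^2+\sqrt3x_1x_2+x_2^2)&\text{outside }S,\\(1+\sqrt3\lambda+\lambda^2)x_1^2&\text{inside }S.\end{cases}$$

The state turns clockwise outside $S$ and counterclockwise inside, with angular speed bounded below. It therefore reaches an edge of $S$ in finite time and eventually stays on one. There $\dot x_1=(\lambda+O(\kappa))x_1$, which proves the claim.

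The relative TD error remains $O(\kappa)$ along the diverging trajectory. Evaluating the loss on rollouts gives the same small bound as evaluating it anywhere else.

## 5 What Restores the Guarantee

The TD error tests each cell separately. The missing information is how much neighboring cells disagree about the control.

**Theorem 6.** *Let $\mathcal U=\mathbb R^m$. Let $V$ be a network, with or without biases, that is $\delta$-accurate on $\{V<v\}$, where $0<v\le\infty$. Suppose that at each point of this set, the controls $\pi(x,DV(x))$ lie in a ball of radius $\sqrt{\rho q(x)}$. If $\delta+\rho<1$, then the origin is stable, and every trajectory from $\{V<v\}$ converges to it with*

$$\int_0^\infty(q+|u|^2)\,dt\le\frac{V(x(0))}{1-\delta-\rho}.$$

*For every $\rho>1$ and $\delta>0$, the conclusion can fail.*

*Proof.* Write $u=\sum_aw_au_a$ as a convex combination of $u_a=\pi(x,p_a)$, and put $\bar p=\sum_aw_ap_a$. Then $u=\pi(x,\bar p)$. Since $H=q+p^\top f-|\pi|^2$,

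$$H(x,\bar p)=\sum_aw_aH(x,p_a)+\sum_aw_a|u_a-u|^2\le(\delta+\rho)q.$$

By (4),

$$\dot V=H(x,\bar p)-q-|u|^2\le-(1-\delta-\rho)(q+|u|^2).$$

As $V\ge\epsilon|x|^2$ and $V(0)=0$, Lyapunov's argument gives stability and convergence. Integration gives the bound.

For sharpness, the network (10) is $C^1$ away from the edges of $S$. On those edges its controls are $k\pm d+O(\kappa|x|)$. It thus satisfies the jump condition with

$$\rho=\frac{(1+\sqrt3\lambda+\lambda^2)^2}{1+\lambda^2}+O(\kappa).$$

Choose first $\lambda$ and then $\kappa$ small. ∎

The same proof applies with $\rho=0$ to continuously differentiable activations, including the ELU used in the experiments of You et al.

## 6 Related Work

**Residuals as Certificates.** You et al. (2025) prove stability for exact, smooth, positive-definite solutions. Liu (2026, Theorem 2) obtains stability and near-optimality from $|H|\le\delta q$ with $\delta<1$, for candidates with locally Lipschitz gradient. Jones and Peet (2025) bound suboptimality by residual and $W^{1,\infty}$ errors, and show that $W^{1,p}$ errors with finite $p$ do not suffice. Our networks meet Liu's residual bound in every cell. Theorem 6 extends his stability argument to kinks.

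**Almost-Everywhere Solutions.** The abundance of such solutions is classical, and our use of small piecewise affine perturbations comes from that theory (Dacorogna and Marcellini, 1999). Jimenez et al. (2026) show that residual losses can favor folded solutions with the wrong value. In our results the value can be right, while the closed loop is prescribed independently of it.

**Sliding Modes.** Equivalent controls and pole placement on a sliding subspace are standard (Filippov, 1988; Utkin, 1992). It is also known that decrease conditions checked away from a switching surface need not control the motion on it (Hu, Ma and Lin, 2008; Clarke, 2010). Bacciotti and Ceragioli (2003) study stabilization from nonsmooth value functions. To our knowledge, the fixed-size construction, the exact growth rate, and the imitation of arbitrary feedback under a two-sided HJB residual bound are new.

## 7 Conclusion

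For positive-definite ReLU networks, uniformly small TD error and an accurate value do not determine the closed loop. In LQR, a positive error tolerance does not improve the worst growth rate. In nonlinear problems with biases, it leaves the feedback free away from equilibria. A smooth activation or a bound on policy jumps restores the certificate.

These results describe what the loss can certify. We do not show that a particular training algorithm converges to the networks constructed here. We also give no size bound for the fully actuated and nonlinear constructions.

## A Additional Proofs

Piecewise affine functions below are continuous and have finitely many pieces. In Lemma 7, "homogeneous" means positively homogeneous of degree one.

**Lemma 7.** *(i) A nonnegative piecewise affine function on a closed cube is the output $h$ of ReLU layers with biases. A nonnegative homogeneous piecewise linear function on $\mathbb R^n$ needs no biases.*

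*(ii) Let $\phi$ be $C^1$ on a closed cube, or homogeneous and $C^1$ off the origin. For every $\nu>0$ there is a piecewise affine $\hat\phi$ with $\operatorname{Lip}(\hat\phi-\phi)\le\nu$. In the second case $\hat\phi$ can be taken homogeneous.*

*Proof.* (i) A piecewise affine function on a closed convex domain is a maximum of minima of its affine pieces (Ovchinnikov, 2002). Apply $a=\sigma(a)-\sigma(-a)$ and $\max(a,b)=b+\sigma(a-b)$ repeatedly. The final activation leaves a nonnegative output unchanged.

(ii) Interpolate on the Kuhn triangulation of a fine cubic grid. Each partial derivative of the interpolant is a difference quotient along a nearby grid edge, so the gradients converge uniformly. In the homogeneous case, do this on the boundary of $[-1,1]^n$ and extend homogeneously. Derivatives tangent to a face converge, and the identity $x^\top\nabla\phi=\phi$ controls the remaining one. ∎

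### Proof of the Lower Bound in Theorem 3

Let $m=n\ge2$ and $\mu<\mu_\epsilon$. Change state coordinates so that $B=I$, and write $V_0$ for the term $\epsilon|x|^2$ expressed in the new coordinates. Choose a unit vector $\bar x$ with $\bar x^\top A\bar x-V_0(\bar x)=\mu_\epsilon$.

By (3), for small $\gamma>0$ the function $W=(1+\gamma)V_0$ satisfies

$$H(x,\nabla W)>0\quad(x\ne0),\qquad\bar x^\top A\bar x-W(\bar x)>\mu.$$

Put $\phi=\sqrt{\gamma V_0}$.

**Construction.** For a unit vector $y$ and $\xi\in y^\perp$,

$$H(y,\nabla W(y)+\xi)=H(y,\nabla W(y))+\tfrac12\xi^\top\xi_y-\tfrac14|\xi|^2,$$

where $\xi_y$ is the projection of $2Ay-\nabla W(y)$ onto $y^\perp$. The zeros form a sphere in $y^\perp$ with center $\xi_y$ and radius greater than $|\xi_y|$. These spheres are uniformly bounded. Choose a finite subset $Z_y$ of each whose convex hull contains both $0$ and $\xi_y$ in its interior relative to $y^\perp$.

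Let $Y$ be a finite $\nu^2$-net of the unit sphere containing $\bar x$, and define

$$U(x)=\min_{y\in Y}\Big[\max_{\xi\in Z_y}\frac{\xi^\top x}{2\phi(y)}+\nu\big\|x-\sigma(y^\top x)y\big\|_1\Big].$$

For unit $x$, the bracket lies between $\nu|x-y|/2$ and $L|x-y|$, with $L$ independent of $\nu\le1$. Hence $0\le U\le L\nu^2$ on the sphere, and every minimizing $y$ is within $2L\nu$ of $x$.

For small $\nu$, Lemma 7 shows that $V=(\hat\phi+U)^2+V_0$ is a network. On the sphere, $V=W+O(\nu)$, and every $p\in DV(x)$ satisfies

$$p=\nabla W(y)+\xi+O(\nu)$$

for a minimizing $y$ and a maximizing $\xi\in Z_y$. Thus $H(x,p)=O(\nu)$ there. By homogeneity, $V$ is $O(\nu)$-accurate.

**Closed loop.** Write $x=a(\bar x+\zeta)$ with $a>0$ and $\zeta\perp\bar x$. For some $0<r\le\nu$, the only minimizer on the cone $|\zeta|<r$ is $y=\bar x$. On this cone,

$$\dot\zeta=\tfrac12(\xi_{\bar x}-\xi)+O(\nu),$$

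where $\xi$ maximizes $\xi^\top\zeta$ over $\operatorname{conv}Z_{\bar x}$. Since $\xi_{\bar x}$ is an interior point, $\zeta^\top(\xi-\xi_{\bar x})\ge b|\zeta|$ with $b>0$ independent of $\nu$.

For small $\nu$, it follows that $|\zeta|$ is nonincreasing and the cone is invariant. The equality in (9) then gives $\frac12\frac d{dt}|x|^2\ge\mu|x|^2$ on the cone. Therefore $\Lambda(\delta)\ge\mu$ for every $\delta>0$. ∎

### Proof of Theorem 4

**Step 1: smoothing.** Write $\Omega_r=(-r,r)^n$. Since $0\in\mathcal E$, we can fix $r$ such that $\overline\Omega_{3r}\subset\Omega\setminus K$ and $W$ is a $C^2$ solution near $\overline\Omega_{3r}$. Fix $\gamma>0$ with

$$3\gamma\le\delta r^2\min(q_0,1).$$

Mollify $W$. By concavity of $H$ in $p$, Jensen's inequality and uniform continuity, the mollifications have residual at least $-o(1)$ on $\overline\Omega$. They converge to $W$ uniformly, and in $C^1$ on $\overline\Omega_{3r}$.

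Glue them to $W$ with a fixed smooth cutoff that equals one on $\Omega_{2r}$ and is supported in $\Omega_{3r}$. This changes $W$ by at most $\gamma$, and only outside $\Omega_{2r}$. We may thus assume that $W\in C^1(\overline\Omega)$, that $W>\epsilon|x|^2$ off the origin, and that

$$e(x):=H(x,\nabla W(x))\ge-\gamma,\qquad e=0\ \text{ on }\Omega_{2r}.$$

Set $\phi=(W-\epsilon|x|^2)^{1/2}$ and $\phi_0=(x^\top(\frac12\nabla^2W(0)-\epsilon I)x)^{1/2}$. Both are bounded below by a positive multiple of $|x|$. Taylor expansion gives $\nabla(\phi-\phi_0)\to0$ at the origin, so $\phi-\phi_0$ is $C^1$. Applying Lemma 7 to $\phi_0$ and to $\phi-\phi_0$ gives a piecewise affine $\hat\phi$ with

$$\hat\phi(0)=0,\qquad\operatorname{Lip}(\hat\phi-\phi)\le\nu.$$

For small $\nu$, it is nonnegative. Below, $o(1)$ is uniform on $\Omega$ as $\nu\to0$, with $r$ and $\gamma$ fixed.

**Step 2: two slopes in each channel.** Let $f^\perp=f-gg^+f$, which vanishes exactly on $\mathcal E$. Choose a continuous $\omega:\overline\Omega\to[0,1]$ that vanishes near $\mathcal E$, and equals one on $K$ and wherever $-g^+f\notin\operatorname{int}\mathcal U$. Define

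$$C=g^+-\omega\,\frac{(k+g^+f)(f^\perp)^\top}{|f^\perp|^2},$$

with $C=g^+$ where $\omega=0$. Then $C$ is continuous, $Cg=I$, and

$$-Cf=\omega k-(1-\omega)g^+f\in\operatorname{int}\mathcal U.$$

Replace $k$ by $-Cf$, which does not change it on $K$. The rows of $C$ now satisfy

$$c_i^\top(f+gu)=u_i-k_i\qquad\text{for all }u.\tag{11}$$

Because $\mathcal U$ is a product, (11) separates the minimization defining $H$:

$$H\Big(x,\nabla W+\sum_i\lambda_ic_i\Big)=e(x)+\sum_iF_i(x,\lambda_i),\qquad F_i(x,0)=0.\tag{12}$$

The $i$th greedy control $\pi_i$ depends only on $x$ and $\lambda_i$. Each $F_i$ is continuous, and is concave and differentiable in $\lambda_i$ with derivative $\pi_i-k_i$. Since $k$ is an interior control, $F_i\to-\infty$ as $|\lambda_i|\to\infty$.

As $e+2\gamma>0$, the equation

$$F_i(x,\lambda)=-\frac{e(x)+2\gamma}{m}$$

has exactly two roots $\lambda_i^-(x)<0<\lambda_i^+(x)$. By concavity, the derivative is positive at the first and negative at the second. In particular, both roots depend continuously on $x$. Compactness gives $b>0$ such that

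$$\pm\lambda_i^\pm\ge b,\qquad\pm(\pi_i-k_i)\le-b\quad\text{when }\lambda_i=\lambda_i^\pm.\tag{13}$$

**Step 3: the network.** Let $Y$ be a finite $\nu^2$-net in $\overline\Omega\setminus\Omega_r$. Define

$$U_i(x)=\min\Big\{\nu\,\sigma(\|x\|_\infty-r),\ \min_{y\in Y}\Big[\max_\pm\frac{\lambda_i^\pm(y)\,c_i(y)^\top(x-y)}{2\phi(y)}+\nu\|x-y\|_1\Big]\Big\}.$$

The inner maximum is nonnegative, so $0\le U_i\le L\nu^2$ on $\overline\Omega$, and $U_i=0$ on $\Omega_r$. The first entry can be minimal only within $O(\nu)$ of $\Omega_r$. The bracket indexed by $y$ can be minimal only within $O(\nu)$ of $y$. Consequently, every $\zeta\in DU_i(x)$ can be given a label $\lambda\in\{\lambda_i^-(x),0,\lambda_i^+(x)\}$ such that

$$2\phi(x)\zeta=\lambda c_i(x)+o(1).\tag{14}$$

For small $\nu$, the label $0$ occurs only in $\Omega_{2r}$.

Put $h=\hat\phi+\sum_iU_i$ and $V=h^2+\epsilon|x|^2$. By Lemma 7, this is a network with biases.

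On $\Omega_r$ we have $V=W+O(\nu|x|^2)$, and every $p\in DV(x)$ equals $\nabla W+O(\nu|x|)$. Since $\partial_pH=f+g\pi=O(|x|+|p|)$, the residual there is $O(\nu|x|^2)$.

Outside $\Omega_r$ we have $V=W+o(1)$, and every $p\in DV(x)$ has the form

$$p=\nabla W+\sum_i\lambda_ic_i+o(1),\tag{15}$$

where $\lambda_i$ labels an element of $DU_i(x)$. If no label is zero, (12) gives $H=-2\gamma+o(1)$. Otherwise $e(x)=0$, and (12) gives $|H|\le2\gamma+o(1)$. Since $|x|\ge r$ here, the choice of $\gamma$ proves (a) for small $\nu$, including the error from Step 1.

**Step 4: the closed loop.** Consider a trajectory in $K$ and put $w_i=u_i-k_i(x)$. By (11), $w_i=c_i^\top\dot x$. The speed is bounded independently of $\nu$, and no zero labels occur on $K$.

At almost every time, some element of $DU_i(x)$ has a label satisfying

$$\lambda w_i\le-b|w_i|.$$

If both labels occur, choose the one with the appropriate sign. If only $\lambda_i^+$ occurs, then (13) and (15) give $\pi_i(x,p)<k_i$ for every $p\in DV(x)$, once $\nu$ is small. Hence $w_i<0$, as required. The case of only $\lambda_i^-$ is symmetric.

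Apply (4) and (14) to this element:

$$2\phi(x)\,\tfrac d{dt}U_i(x(t))\le-b|w_i(t)|+o(1).$$

The function $\phi$ is bounded above and away from zero on $K$, and $0\le U_i\le L\nu^2$. Dividing by $2\phi$ and integrating gives

$$\int_0^T|w_i|\,dt\le O(\nu^2)+o(1)\,T,$$

uniformly in the trajectory and in $T$. Summing over $i$ and taking $\nu$ small proves (b). ∎
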